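\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\allowdisplaybreaks

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Reg}{\mathrm{Regret}}
\newcommand{\dH}{d_{\mathrm H}}
\newcommand{\tB}{\text{\tiny[B]}}
\newcommand{\tN}{\text{\tiny[N]}}
\newcommand{\tS}{\text{\tiny[S]}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prp}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}

\begin{document}

\title{Kernel-free bounds between Bayes and quasi-Bayes empirical Bayes procedures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Newton's algorithm is used as a recursive substitute for the posterior mean of a Dirichlet process mixture. Existing comparisons of the two pass through the true distribution, for a fixed kernel and a fixed dimension. We give direct comparisons, valid for every dominated kernel, every base measure and every concentration parameter $c\geq1$. They concern mainly a one-pass recursion that averages Newton's update over a $\mathrm{Beta}(1,c)$ learning rate. On every data sequence, its average log-score on $n$ observations is at least that of the Dirichlet process mixture on a random subsample of size $s$, minus $s/n+2(1+c\log n)/s$. For i.i.d. data, its time-averaged Kullback--Leibler risk is therefore $O(\sqrt{r+c\log n/n})$ whenever that of the Bayesian procedure is $r\leq1$. When the data follow the Bayesian model, the two predictive distributions are on average within $1+(\log n)/n$ nats of each other. Under that model, for Poisson means in $[0,h]^d$, the time-averaged squared distance per coordinate between the two empirical Bayes rules is $O(d^{-1/3})$, uniformly in $n$, $c$ and the base measure. Newton's algorithm with its original weights satisfies this last bound up to a factor $1+\log(1+n/c)$. No deterministic learning rate gives it the i.i.d. guarantee: in a $d$-dimensional Poisson example it needs order $d^2$ observations, where the other two procedures need order $d\log d$.
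\end{abstract}

\noindent{\small\textbf{\textit{Keywords:}} Dirichlet process prior; empirical Bayes; high dimension; marginal likelihood; merging; Newton's algorithm; regret}

\section{Introduction}

\subsection{Background and motivations}

Suppose that $Y_i$ has density $f(\cdot\mid\theta_i)$, where the unobserved $\theta_i$ are drawn independently from an unknown distribution $G$. In the $g$-modeling approach to empirical Bayes, one estimates $G$ and then reports the posterior mean of $\theta_i$ under the estimate \citep{Rob56,Efr14}. Two estimates of $G$ share a common origin. One is the posterior mean under a Dirichlet process prior \citep{Fer73,Lo84}, which involves a sum over all partitions of the data. The other is Newton's algorithm \citep{New98}, which was designed to avoid that sum. It reads each observation once, and it integrates over only one copy of the parameter space. \citet{Fav26b} use it for sequential estimation of Poisson means.

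The two estimates agree after one observation, and their later relationship has remained unclear. \citet{Mar08} ask which Bayes estimate, if any, the recursion approximates. \citet{Mar11} use the product of its predictive densities in place of the Dirichlet process marginal likelihood. \citet{For20} show that it defines an asymptotically exchangeable model with an implicit prior of its own, and \citet{Flo26} interprets it as a gradient flow.

The closest work to ours is \citet{Fav26a}. They prove that the two empirical Bayes rules merge for Poisson mixtures in a fixed dimension $d$, with means in a compact set bounded away from zero. Their proof shows that each rule approaches the oracle rule, using posterior contraction for one and the theory of \citet{Mar09} for the other. They emphasize the multidimensional case, and they leave open other kernels, unbounded supports and the role of the learning rate. An argument through the oracle must be repeated for each model, and it is silent until both procedures have converged. The constants in theirs also depend on $d$. We ask whether a recursion can be compared with the Dirichlet process posterior \emph{itself}, by an inequality in which the model does not appear.

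For a finite parameter space, Newton's algorithm is known in online learning as Soft-Bayes \citep{Ors17}. Its regret bounds grow with the number of support points or with the size of the likelihood ratios. The logarithmic regret of \citet{Jez22} is likewise proportional to the number of support points, which is exponential in $d$ for a grid. These results do not answer the question.

\subsection{Preview of our contributions}

Let $H$ be the base measure of the Dirichlet process and let $c\geq1$ be its concentration parameter. Write $p_G=\int f(\cdot\mid\theta)G(d\theta)$. We study the \emph{stick-breaking recursion}
\begin{equation}\label{eq:intro}
G_n(d\theta)\;\propto\;H(d\theta)\int_0^1\prod_{i=1}^n\left\{1-\alpha+\alpha\,\frac{f(Y_i\mid\theta)}{p_{G_{i-1}}(Y_i)}\right\}c(1-\alpha)^{c-1}\,d\alpha .
\end{equation}
It uses the same likelihood evaluations as Newton's algorithm, and it has no learning rate to choose. Our results are the following.
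\begin{itemize}
\item[i)] For every dominated kernel and every data sequence, the average log-score of \eqref{eq:intro} is at least that of the Dirichlet process mixture on a random subsample of size $s$, minus $s/n+2(1+c\log n)/s$. Also, the Bayesian marginal likelihood is at most $ne^n$ times that of \eqref{eq:intro} (Theorem~\ref{thm:main}). For Newton's algorithm with weights $1/(c+i)$, the best such factor is exactly $(n-1)!$ (Proposition~\ref{prp:newton}).
\item[ii)] For i.i.d. data and fixed $c$, the two procedures merge in time average whenever the time-averaged Kullback--Leibler risk of the Bayesian procedure vanishes. Every bound on that risk transfers to \eqref{eq:intro}, at the price of a square root and an additive term of order $\sqrt{c\log n/n}$ (Theorem~\ref{thm:merge}). No compactness, smoothness or tail condition is used, and the model may change with $n$.
\item[iii)] For Poisson means in $[0,h]^d$, with $h$ fixed and data drawn from the Bayesian model, the two empirical Bayes rules merge per coordinate and in time average \emph{as $d\to\infty$}, uniformly in $n$, $c$ and $H$. The same holds for Newton's algorithm with weights $1/(c+i)$, provided that $\log(1+n/c)=o(d^{1/3})$ (Theorem~\ref{thm:highd}). The oracle plays no role here.
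\item[iv)] Newton's algorithm started at $H$ does not have property ii). There is a $d$-dimensional Poisson mixture that the Bayesian procedure and \eqref{eq:intro} learn from order $d\log d$ observations, while Newton's algorithm needs order $d^2$. This holds for all deterministic learning rates, even after averaging over iterates and over orderings of the data (Theorem~\ref{thm:lower}).
\end{itemize}

Several ingredients come from elsewhere. \citet{Ors17} identify the Soft-Bayes update with the Prod algorithm of \citet{Ces07}, and \citet{Gai14} run Prod with several learning rates. \citet{Koo15} integrate over the learning rate, including against the improper prior $d\alpha/\alpha$. Recursion \eqref{eq:intro} is an algorithm of their type, and the conservation law in our proof is their potential argument. Our observation is that, for the Beta law in \eqref{eq:intro}, the exponential of the conserved quantity dominates the partition sums of the Dirichlet process on all subsamples at once. The proof of iii) also uses a vector form of an identity of \citet{Ata12}.

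\subsection{Organization of the paper}

Section~\ref{sec2} defines the procedures and states the comparison and merging results, first for general kernels and then for Poisson mixtures. Section~\ref{sec3} gives the example that separates Newton's algorithm from the other two procedures. Section~\ref{sec4} discusses limitations. The remaining proofs are in Appendices~\ref{appA} and~\ref{appB}.

\section{Merging of Bayesian and recursive procedures}\label{sec2}

\subsection{The setting of a general kernel}

Let $\Theta$ be a Polish space and let $H$ be a probability measure on it. The kernel $f(y\mid\theta)$ is jointly measurable, and each $f(\cdot\mid\theta)$ is a probability density with respect to a fixed $\sigma$-finite measure. Nothing else is assumed about $f$. Throughout, $c\geq1$. We write $[n]=\{1,\ldots,n\}$, $(c)_s=c(c+1)\cdots(c+s-1)$ and $\dH^2(p,q)=\int(\sqrt p-\sqrt q)^2$, so that $\dH^2(p,q)\leq\min\{2,\KL(p,q)\}$.

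For data $y_{1:n}$ and nonempty $B\subseteq[n]$, put
\[
m(B)=\int_\Theta\prod_{i\in B}f(y_i\mid\theta)\,H(d\theta).
\]
A \emph{data sequence} is always understood to satisfy $m(\{i\})>0$ for all $i$ and $m(B)<\infty$ for all $B$, so that the procedures below are defined. The second condition holds almost everywhere. Where the first fails, all marginal likelihoods below are zero.

\subsubsection{Bayes empirical Bayes}

The Bayesian model is
\begin{equation}\label{eq:model}
Y_i\mid\theta_i\overset{\text{ind}}{\sim}f(\cdot\mid\theta_i),\qquad\theta_i\mid G\overset{\text{iid}}{\sim}G,\qquad G\sim\Pi=\mathrm{DP}(c,H).
\end{equation}
By \citet{Lo84}, the marginal likelihood of a subsample $y_S=(y_i)_{i\in S}$ is
\begin{equation}\label{eq:lo}
M^{\tB}(y_S)=\frac{1}{(c)_{|S|}}\sum_{\pi}\prod_{B\in\pi}c\,(|B|-1)!\,m(B),
\end{equation}
where $\pi$ ranges over the partitions of $S$. The terms are proportional to the posterior probabilities of the latent partition. Let $G_i^{\tB}=\E[G\mid Y_{1:i}]$, with $G_0^{\tB}=H$. This is the conditional law of $\theta_{i+1}$ given $Y_{1:i}$, and hence $M^{\tB}(y_{1:n})=\prod_{i\leq n}p_{G^{\tB}_{i-1}}(y_i)$.

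\subsubsection{Quasi-Bayes empirical Bayes}

Newton's algorithm with learning rates $\alpha_i\in(0,1)$ starts from $G_0^{\tN}=H$ and sets
\begin{equation}\label{eq:newton}
G_i^{\tN}(d\theta)=\left\{1-\alpha_i+\alpha_i\frac{f(y_i\mid\theta)}{p_{G^{\tN}_{i-1}}(y_i)}\right\}G^{\tN}_{i-1}(d\theta).
\end{equation}
Its marginal likelihood is $M^{\tN}(y_{1:n})=\prod_{i\leq n}p_{G^{\tN}_{i-1}}(y_i)$. For the original weights of \citet{New98}, the largest possible deficit relative to \eqref{eq:lo} can be found exactly.

\begin{prp}\label{prp:newton}
Let $\alpha_i=1/(c+i)$. For every kernel, base measure and data sequence,
\[
\log\frac{M^{\tB}(y_{1:n})}{M^{\tN}(y_{1:n})}\leq\E\Big[\sum_{B\in\pi}\log\{(|B|-1)!\}\;\Big|\;y_{1:n}\Big]\leq\log\{(n-1)!\},
\]
where $\pi$ is the latent partition in \eqref{eq:model}. For each $n$ and $c$, the supremum of $M^{\tB}/M^{\tN}$ over kernels, base measures and data sequences equals $(n-1)!$.
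\end{prp}

See Appendix~\ref{app:newton} for the proof. The deficit can thus be about $\log n$ per observation.

To find a better recursion, recall that the law of $G$ given one draw $\theta$ from it is that of $V\delta_\theta+(1-V)G'$. Here $V\sim\mathrm{Beta}(1,c)$ and $G'\sim\Pi$ are independent \citep{Set94}. Therefore
\[
G_n^{\tB}(d\theta)\propto H(d\theta)\;\E\prod_{i=1}^n\big\{(1-V)\,p_{G'}(y_i)+Vf(y_i\mid\theta)\big\}.
\]
Replacing $p_{G'}(y_i)$ by the predictive density available just before $y_i$ is observed gives \eqref{eq:intro}.

For computation it is useful to allow finitely many learning rates. Let $\nu_0=\mathrm{Beta}(1,c)$. For a horizon $n$ and a tolerance $\eta\in(0,1/2]$, let $L=\lceil\eta^{-1}\log(n/\eta)\rceil$ and consider the nodes $(1-\eta)^\ell$, $1\leq\ell\leq L$. Round $\alpha\in(0,1)$ down to a node, or up to the smallest node if it lies below all of them. Let $\nu_\eta$ be the image of $\nu_0$ under this rounding. The \emph{stick-breaking recursion with tolerance} $\eta\in[0,1/2]$ starts from $W_0\equiv1$ and $G_0^{\tS}=H$, and sets
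\begin{equation}\label{eq:sb}
\begin{aligned}
W_i(\alpha,\theta)&=W_{i-1}(\alpha,\theta)\left\{1-\alpha+\alpha\frac{f(y_i\mid\theta)}{p_{G^{\tS}_{i-1}}(y_i)}\right\},\\
G_i^{\tS}(d\theta)&\propto H(d\theta)\int W_i(\alpha,\theta)\,\nu_\eta(d\alpha).
\end{aligned}
\end{equation}
The case $\eta=0$ is \eqref{eq:intro}. Suppose that $\eta>0$ and that $H$ is supported on a grid. Then each observation requires one likelihood evaluation per grid point, so the number of computational units in the sense of \citet{Fav26a} is that of Newton's algorithm. Arithmetic and storage are larger by a factor of order $L$.

Put $M^{\tS}(y_{1:n})=\prod_{i\leq n}p_{G^{\tS}_{i-1}}(y_i)$ and $\lambda_n=2(1+c\log n)$. The following is our main result.

\begin{thm}\label{thm:main}
Let $c\geq1$ and $\eta\in[0,1/2]$. For every kernel, base measure and data sequence $y_{1:n}$, the following hold.
\begin{itemize}
\item[a)] For every $s\in[n]$, with $S$ uniformly distributed on the subsets of $[n]$ of size $s$,
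\begin{equation}\label{eq:subsample}
\frac1n\log M^{\tS}(y_{1:n})\;\geq\;\frac1s\,\E_S\log M^{\tB}(y_S)-\frac sn-\frac{\lambda_n}{s}-2\eta .
\end{equation}
\item[b)] $M^{\tB}(y_{1:n})\leq n\,e^{(1+4\eta)n}\,M^{\tS}(y_{1:n})$.
\end{itemize}
\end{thm}

The proof is in Appendix~\ref{app:main}. By part a), the recursion predicts about as well as a Bayesian who keeps only a fraction $s/n$ of the data, and the loss per observation is essentially that fraction. Part b) concerns the full sample and is uniform in $c$.

The recursion also competes with other discrete priors. Consider any model for $s$ observations that draws an exchangeable random partition and gives its blocks independent parameters from $H$. Pitman--Yor mixtures and mixtures of finite mixtures are of this form. Let $M'$ be its marginal likelihood, and let $K'$ be its posterior expected number of blocks.

\begin{prp}\label{prp:species}
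Run \eqref{eq:sb} with $c=1$ and $\eta=0$. For every such model, every data sequence and every $s\in[n]$,
\[
\frac1n\log M^{\tS}(y_{1:n})\geq\frac1s\,\E_S\big[\log M'(y_S)-K'(y_S)\log(2n^2)\big]-\frac sn .
\]
\end{prp}

The proof is in Appendix~\ref{app:species}.

\subsubsection{Merging of the predictive distributions}

For i.i.d. data with density $p^\ast$, define the time-averaged risks
\[
r_n^{\tB}=\frac1n\sum_{i=1}^n\E\,\KL(p^\ast,p_{G^{\tB}_{i-1}}),\qquad r_n^{\tS}=\frac1n\sum_{i=1}^n\E\,\KL(p^\ast,p_{G^{\tS}_{i-1}}),
\]
and put
\begin{equation}\label{eq:eps}
\varepsilon_n=\sqrt{r_n^{\tB}+\lambda_n/n}.
\end{equation}
By convexity, $r_n^{\tS}$ also bounds the risk of the single estimate $n^{-1}\sum_{i\leq n}G_{i-1}^{\tS}$.

\begin{thm}\label{thm:merge}
Let $c\geq1$ and $\eta\in[0,1/2]$, and let the kernel and the base measure be arbitrary.
\begin{itemize}
\item[a)] Suppose that $Y_{1:n}$ are i.i.d. with any density $p^\ast$ such that $r_n^{\tB}<\infty$. Then
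\begin{equation}\label{eq:transfer}
r_n^{\tS}\leq\min_{s\in[n]}\left\{r_s^{\tB}+\frac sn+\frac{\lambda_n}s\right\}+2\eta\;\leq\;2\varepsilon_n+\varepsilon_n^2+2\eta,
\end{equation}
and
\begin{equation}\label{eq:hell}
\frac1n\sum_{i=1}^n\E\,\dH^2\big(p_{G^{\tB}_{i-1}},p_{G^{\tS}_{i-1}}\big)\leq8\varepsilon_n+4\eta .
\end{equation}
\item[b)] Suppose that $Y_{1:n}$ follow the Bayesian model \eqref{eq:model}, and let $\alpha_i=1/(c+i)$ in \eqref{eq:newton}. Then
\begin{align*}
\frac1n\sum_{i=1}^n\E\,\KL\big(p_{G^{\tB}_{i-1}},p_{G^{\tS}_{i-1}}\big)&\leq1+4\eta+\frac{\log n}n,\\
\frac1n\sum_{i=1}^n\E\,\KL\big(p_{G^{\tB}_{i-1}},p_{G^{\tN}_{i-1}}\big)&\leq\log\Big(1+\frac nc\Big).
\end{align*}
\end{itemize}
\end{thm}

\begin{proof}
For a), the chain rule gives $s\,r_s^{\tB}=\E\log\{\prod_{i\in S}p^\ast(Y_i)/M^{\tB}(Y_S)\}$ for each $S$ of size $s$, and similarly for $n\,r_n^{\tS}$. Subtract both sides of \eqref{eq:subsample} from
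\[
\frac1n\sum_{i\leq n}\log p^\ast(Y_i)=\frac1s\,\E_S\sum_{i\in S}\log p^\ast(Y_i)
\]
and take expectations. This proves the first inequality in \eqref{eq:transfer}.

Since $s\,r_s^{\tB}\leq n\,r_n^{\tB}$, the expression in braces is at most $n\varepsilon_n^2/s+s/n$. If $\varepsilon_n\leq1$, take $s=\lceil n\varepsilon_n\rceil$ and use $1/n\leq\varepsilon_n^2$. Otherwise take $s=n$. This proves the second inequality. The left side of \eqref{eq:hell} is at most $\min\{2,2r_n^{\tB}+2r_n^{\tS}\}$, which gives \eqref{eq:hell}.

For b), the chain rule identifies the two sums with $\E\log(M^{\tB}/M^{\tS})$ and $\E\log(M^{\tB}/M^{\tN})$. The first bound then follows from Theorem~\ref{thm:main}~b). For the second, let $B_i$ be the block containing $i$. We have $\sum_{B\in\pi}\log\{(|B|-1)!\}\leq\sum_{i\leq n}\log|B_i|$ and $\E|B_i|=1+(n-1)/(c+1)$. Now apply Proposition~\ref{prp:newton} and Jensen's inequality.
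\end{proof}

Part a) involves the actual Bayesian risk, so any method of bounding that risk may be used. The standard one \citep{Bar99} is
\begin{equation}\label{eq:barron}
r_n^{\tB}\leq x+\frac1n\log\frac1{\Pi\{G:\KL(p^\ast,p_G)\leq x\}},\qquad x>0.
\end{equation}
In particular, for $\eta=0$ and any kernel, $r_n^{\tS}\to0$ for every $p^\ast$ in the Kullback--Leibler support of the prior. Each prior mass estimate in the literature on Dirichlet process mixtures with a fixed kernel gives a rate for the recursion, whether or not $\Theta$ is compact.

\subsection{The $d$-dimensional Poisson setting}

Now let $\Theta=[0,h]^d$ with $h\geq1$, and let $f(y\mid\theta)=\prod_{\ell\leq d}e^{-\theta_\ell}\theta_\ell^{y_\ell}/y_\ell!$ for $y\in\mathbb N_0^d$. Write $\hat\theta_G(y)$ for the posterior mean of $\theta$ under the prior $G$. Following \citet{Fav26a}, define
\[
\Reg(G',G;G^\ast)=\sum_y\|\hat\theta_{G'}(y)-\hat\theta_G(y)\|^2\,p_{G^\ast}(y),\qquad\Reg(G',G)=\Reg(G',G;G).
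\]

\subsubsection{Merging under an oracle prior}

We use Lemma B.8 of \citet{Fav26a}, which extends Lemma 4 of \citet{Jan25}. For $G$ and $G^\ast$ on $[0,h]^d$ and every integer $K\geq1$, it states that
\begin{equation}\label{eq:ff}
\Reg(G,G^\ast)\leq d\,(12h^2+48hK)\,\dH^2(p_G,p_{G^\ast})+4h^2\sum_{\ell=1}^d\sum_{y:\,y_\ell\geq K}p_{G^\ast}(y).
\end{equation}

\begin{cor}\label{cor:poisson}
Let $H$ and $G^\ast$ be supported on $[0,h]^d$, and let $Y_{1:n}$ be i.i.d. from $p_{G^\ast}$, with $n\geq2$ and $\varepsilon_n<\infty$. For a constant $C_h$ depending only on $h$,
\[
\frac1{nd}\sum_{i=1}^n\E\,\Reg(G^{\tS}_{i-1},G^{\tB}_{i-1};G^\ast)\leq C_h\,(\varepsilon_n+\eta)\log n .
\]
The same bound holds with $\Reg(G^{\tS}_{i-1},G^\ast)$ as the summand.
\end{cor}

\begin{proof}
Take $K=\lceil(e-1)h+\log n\rceil$. By Chernoff's bound, each inner sum in \eqref{eq:ff} is at most $1/n\leq\varepsilon_n$. By \eqref{eq:transfer} and $\dH^2\leq2$, both procedures have time-averaged squared Hellinger risk at most $3\varepsilon_n+2\eta$. Apply \eqref{eq:ff} to each of them, and use the triangle inequality.
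\end{proof}

We give two instances, both with $c=1$, $\eta\leq n^{-1/2}$, and $G^\ast$ supported on $[h_0,h]^d$ for some $0<h_0<h$.

First, fix $d$ and let $H$ have a continuous positive density on that cube. Lemma B.6 of \citet{Fav26a} bounds the prior mass in \eqref{eq:barron} from below by $\exp\{-C(\log n)^{d+1}\}$ at $x=C(\log n)^{d+1}/n$. Corollary~\ref{cor:poisson} then gives the rate $(\log n)^{(d+3)/2}n^{-1/2}$. Their merging rate, which is for the last iterate of Newton's algorithm, has a polynomial exponent below $1/3$.

Second, let $H$ be uniform on the cube and let $G^\ast$ have $k\leq n$ atoms, with $k$ and $d$ arbitrary. Lemma~\ref{lem:atoms} and the bound $\KL\{f(\cdot\mid\theta),f(\cdot\mid\theta')\}\leq\|\theta-\theta'\|^2/h_0$ give $\varepsilon_n^2\leq Ckd\log(nd)/n$, where $C$ depends only on $h_0$ and $h$. A sample size nearly linear in $kd$ therefore suffices for merging.

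\subsubsection{Merging under the Bayesian model}

Inequality \eqref{eq:ff} is of no use when the divergence is of order one, as in Theorem~\ref{thm:merge}~b). The next lemma shows that, in high dimension, a bounded divergence already forces the posterior means to agree in most coordinates. For comparison, the trivial bound on the regret is $h^2d$.

\begin{lem}\label{lem:regret}
Let $G$ and $G'$ be probability measures on $[0,h]^d$, with $h\geq1$ and $\KL(p_G,p_{G'})<\infty$. Then
\[
\Reg(G',G)\leq152\,h^{5/3}d^{2/3}\{1+\KL(p_G,p_{G'})\}.
\]
\end{lem}

See Appendix~\ref{app:regret} for the proof. Let $\hat\theta_i^{\tB}$, $\hat\theta_i^{\tS}$ and $\hat\theta_i^{\tN}$ denote the sequential estimates $\hat\theta_{G_{i-1}}(Y_i)$ of $\theta_i$ given by the three procedures.

\begin{thm}\label{thm:highd}
Let $Y_{1:n}$ follow \eqref{eq:model} with the $d$-dimensional Poisson kernel, any $c\geq1$, and any base measure $H$ on $[0,h]^d$, $h\geq1$. Let $\eta\in[0,1/2]$ and $\alpha_i=1/(c+i)$. For all $n$ and $d$,
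\begin{align*}
\frac1{nd}\sum_{i=1}^n\E\|\hat\theta_i^{\tS}-\hat\theta_i^{\tB}\|^2&\leq\frac{760\,h^{5/3}}{d^{1/3}},\\
\frac1{nd}\sum_{i=1}^n\E\|\hat\theta_i^{\tN}-\hat\theta_i^{\tB}\|^2&\leq\frac{152\,h^{5/3}\{1+\log(1+n/c)\}}{d^{1/3}}.
\end{align*}
\end{thm}

\begin{proof}
Given $Y_{1:i-1}$, the observation $Y_i$ has law $p_{G_{i-1}^{\tB}}$. Hence $\E\|\hat\theta_i^{\tS}-\hat\theta_i^{\tB}\|^2=\E\,\Reg(G^{\tS}_{i-1},G^{\tB}_{i-1})$, and likewise for Newton's algorithm. Apply Lemma~\ref{lem:regret}, average over $i$, and use Theorem~\ref{thm:merge}~b), whose first bound is at most $4$.
\end{proof}

Under \eqref{eq:model} we have $\hat\theta_i^{\tB}=\E[\theta_i\mid Y_{1:i}]$. The left sides are therefore exactly the excess mean squared errors of the recursions over the optimal sequential rule. The theorem requires neither a product base measure nor consistency of any procedure. It applies, for example, when $c$ is comparable to $n$, so that a positive fraction of the observations open new clusters.

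\section{A synthetic example in high dimension}\label{sec3}

We now show that Theorem~\ref{thm:merge}~a) cannot be obtained by tuning Newton's algorithm. The oracle prior in the example has one heavy atom, which can be found only if the learning rates are large. It also has many light atoms, which are lost if the learning rates are large.

Let $d=3k+1$, and split the coordinates into blocks of sizes $1,k,k,k$. Write $\mathbf 0$ and $\mathbf 1$ for the constant vectors in $\mathbb R^k$, and $e_j$ for the unit vectors. Define the following points of $[0,1]^d$:
\[
a=(0,\mathbf 1,\mathbf 0,\mathbf 0),\quad a'=(1,\mathbf 1,\mathbf 0,\mathbf 0),\quad b_j=(0,\mathbf 0,\mathbf 1,e_j),\quad b'=(0,\mathbf 0,\mathbf 1,\mathbf 1/k).
\]
Set
\begin{equation}\label{eq:example}
G^\ast=\frac12\delta_a+\frac1{2k}\sum_{j=1}^k\delta_{b_j},\qquad
H=\frac{k^{-k}}2\delta_a+\frac{1-k^{-k}}2\delta_{a'}+\frac1{4k}\sum_{j=1}^k\delta_{b_j}+\frac14\delta_{b'}.
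\end{equation}

\begin{thm}\label{thm:lower}
There are absolute constants $C$ and $k_0$ such that the following hold for $k\geq k_0$, when $Y_{1:n}$ are i.i.d. from the Poisson mixture $p_{G^\ast}$ defined by \eqref{eq:example}.
\begin{itemize}
\item[a)] For $c=1$ and all $n$, we have $\varepsilon_n^2\leq Ck\log(nk)/n$.
\item[b)] For all $n\leq k^2/500$ and all deterministic learning rates in $(0,1)$, Newton's algorithm started at $H$ satisfies
\[
\E\,\dH^2(p_{G_n^{\tN}},p_{G^\ast})\geq1/20 .
\]
The same bound holds for every average, with nonrandom weights, of iterates from any number of runs on $Y_{1:n}$. Each run may have its own deterministic learning rates and its own nonrandom ordering of the data.
\end{itemize}
\end{thm}

The proof is in Appendix~\ref{app:lower}. Let $k\to\infty$ and $\eta\to0$, with $n/(k\log k)\to\infty$ and $n\leq k^2/500$. By Theorem~\ref{thm:merge}, the Bayesian procedure and the stick-breaking recursion then merge with each other and with $p_{G^\ast}$ in time average. Newton's algorithm merges with neither, even if its learning rates are chosen with knowledge of $G^\ast$. This does not conflict with \citet{Fav26a}, who fix $d$, exclude zero means and take $H$ to have a density.

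\section{Concluding remarks}\label{sec4}

The main quantitative limitation is the square root in \eqref{eq:transfer}. In smooth models of fixed dimension, it gives a risk of about $n^{-1/2}$, whereas the Bayesian risk is about $n^{-1}$. We do not know whether a recursion of comparable cost can avoid this loss for every kernel and every data distribution. Nor do we know whether the factor $e^n$ in Theorem~\ref{thm:main} can be made subexponential, or whether the exponent $1/3$ in Theorem~\ref{thm:highd} is sharp.

Our merging bounds are averages over time. This suits sequential compound decisions, but it gives no guarantee for a prescribed last iterate. We also do not claim that \eqref{eq:sb} has the martingale property on which \citet{For20} base their credible intervals.

Finally, the bounds are free of the dimension, but the computation is not. Like Newton's algorithm, \eqref{eq:sb} needs an integral over $\Theta$ at each step, and a grid becomes impractical when $d$ is large. We have not tested the recursion numerically. It would be useful to know how much of Theorem~\ref{thm:main} survives when these integrals are estimated by simulation.

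\appendix
\numberwithin{equation}{section}
\section*{Appendix}

\section{Proofs: general kernels}\label{appA}

\subsection{Auxiliary lemmas}

For $c\geq1$ and $s\in[n]$, define
\[
\Lambda_n=\sum_{i=0}^{n-1}\frac c{c+i},\qquad A_{n,s}=\binom ns\frac{(c)_s}{(n+c-1)^s}.
\]

\begin{lem}\label{lem:coef}
We have
\[
\Lambda_n\leq\min\{n,1+c\log n\},\qquad\log A_{n,s}\geq-s^2/n,\qquad\Lambda_n-\log A_{n,n}\leq n+\log n.
\]
\end{lem}

\begin{proof}
Each term of $\Lambda_n$ is at most one. Comparison with an integral gives $\Lambda_n\leq1+c\log\{1+(n-1)/c\}\leq1+c\log n$. Next,
\[
A_{n,s}=\prod_{j=0}^{s-1}\Big(1-\frac jn\Big)\frac{1+(c-1)/(j+1)}{1+(c-1)/n}\geq\prod_{j=0}^{s-1}\Big(1-\frac jn\Big).
\]
With $x=s/n$, it follows that
\[
-\log A_{n,s}\leq-n\int_0^x\log(1-t)\,dt=n\{x+(1-x)\log(1-x)\}\leq nx^2.
\]
Finally, let $F(n)=\Lambda_n-\log A_{n,n}$. Then $F(1)=1$ and
\[
F(j+1)-F(j)=\frac c{c+j}+j\log\frac{j+c}{j+c-1}\leq1+\frac j{(j+c)(j+c-1)}\leq1+\frac1{j+1}.
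\]
Summing over $j<n$ gives the last claim.
\end{proof}

\begin{lem}\label{lem:round}
For $\eta\in[0,1/2]$ and $b\in[n]$, put
\[
\tau_b=\int\alpha^{b-1}(1-\alpha)^{n-b}\,\nu_\eta(d\alpha),\qquad T=\int\frac{1-(1-\alpha)^n}\alpha\,\nu_\eta(d\alpha).
\]
Then $\tau_b\geq c\,(b-1)!\,\{(1-\eta)/(n+c-1)\}^b$ and $T\leq\Lambda_n/(1-\eta)$.
\end{lem}

\begin{proof}
Let $\eta=0$. The Beta integral gives $\tau_b=c\,(b-1)!/\prod_{j=1}^b(n+c-j)$, which is at least the stated bound. The integrand of $T$ equals $\sum_{i=0}^{n-1}(1-\alpha)^i$, so $T=\Lambda_n$.

Let $\eta>0$, and let $\alpha'$ be the rounded value of $\alpha$. Suppose first that $\alpha$ is rounded down, so that $(1-\eta)\alpha\leq\alpha'\leq\alpha$. Then the integrand of $\tau_b$ is multiplied by at least $(1-\eta)^{b-1}$, and that of $T$ by at most $1/(1-\eta)$. Suppose instead that $\alpha$ is rounded up. Then $\alpha\leq\alpha'=(1-\eta)^L\leq\eta/n$, and hence $(1-\alpha')^{n-b}\geq1-\eta$. The integrand of $\tau_b$ is multiplied by at least $1-\eta$, and that of $T$ does not increase. Integrating against $\nu_0$ proves both claims.
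\end{proof}

\begin{lem}\label{lem:atoms}
Let $c=1$, and let $p^\ast=p_{G^\ast}$ with $G^\ast=\sum_{j\leq k}w_j\delta_{\vartheta_j}$. Put $U_j=\{\theta:\KL\{f(\cdot\mid\vartheta_j),f(\cdot\mid\theta)\}\leq1/n\}$. Then
\[
n\,r_n^{\tB}\leq1+\sum_{j=1}^k\log\frac{nk}{H(U_j)}.
\]
\end{lem}

\begin{proof}
Generate the data from labels $z\in[k]^n$, and put $B_j=\{i:z_i=j\}$ and $n_j=|B_j|$. All rearrangements of $z$ are equally likely, so $\PP(z)\leq\prod_jn_j!/n!$. At most $k!$ label vectors induce a given partition. By \eqref{eq:lo}, $M^{\tB}(y_{1:n})\geq\sum_zq(z,y_{1:n})$, where
\[
q(z,y_{1:n})=\frac1{k!\,n!}\prod_{j:\,n_j>0}(n_j-1)!\,m(B_j).
\]
The log-sum inequality now gives
\begin{align*}
n\,r_n^{\tB}&\leq\E\log\frac{\PP(z)\prod_if(Y_i\mid\vartheta_{z_i})}{q(z,Y_{1:n})}\\
&\leq\log k!+k\log n+\E\sum_{j:\,n_j>0}\log\frac{\prod_{i\in B_j}f(Y_i\mid\vartheta_j)}{m(B_j)}.
\end{align*}
Restrict the integral defining $m(B_j)$ to $U_j$ and apply Jensen's inequality. Given $z$, the $j$th term then has expectation at most $n_j/n-\log H(U_j)$. Summing over $j$ completes the proof.
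\end{proof}

\subsection{Proof of Proposition~\ref{prp:newton}}\label{app:newton}

Put $u_i=p_{G^{\tN}_{i-1}}(y_i)$ and $z_i=1/\{(c+i-1)u_i\}$. Iterating \eqref{eq:newton} gives
\[
G^{\tN}_{i-1}(d\theta)=\frac c{c+i-1}\prod_{j<i}\{1+z_jf(y_j\mid\theta)\}\,H(d\theta).
\]
Integrate $f(y_i\mid\theta)/u_i$ against this measure and expand the product. With $x_B=c\,m(B)\prod_{j\in B}z_j$, we obtain
\[
\sum_{B:\,\max B=i}x_B=1,\qquad i\in[n].
\]
It follows that $\sum_\pi\prod_{B\in\pi}x_B\leq1$, where $\pi$ ranges over the partitions of any fixed subset of $[n]$. Indeed, one sums first over the block containing the largest element, and uses induction on the remaining elements.

Since $\prod_iz_i=1/\{(c)_nM^{\tN}\}$, formula \eqref{eq:lo} shows that the posterior probability of $\pi$ is $(M^{\tN}/M^{\tB})\prod_{B\in\pi}(|B|-1)!\,x_B$. Therefore
\[
\E\Big[\prod_{B\in\pi}\frac1{(|B|-1)!}\;\Big|\;y_{1:n}\Big]\leq\frac{M^{\tN}}{M^{\tB}}.
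\]
Jensen's inequality gives the first bound. The second holds because $\prod_{B\in\pi}(|B|-1)!\leq(n-1)!$.

For sharpness, let $H$ be uniform on $(0,1)$, let $f(y\mid\theta)=\mathbf 1\{\theta<y<\theta+1\}$, and take $y_i=t^i$ with $t\downarrow0$. By induction, $G_{i-1}^{\tN}$ is a mixture of the uniform laws on $(0,t^j)$, $0\leq j<i$, in which each $j\geq1$ has weight $1/(c+i-1)$. Hence $u_1=t$, and $u_i\sim t/(c+i-1)$ for $i\geq2$. Thus $M^{\tN}\sim c\,t^n/(c)_n$. The one-block partition alone gives $M^{\tB}\geq c\,(n-1)!\,t^n/(c)_n$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

Put $u_i=p_{G_{i-1}^{\tS}}(y_i)$ and $u^B=\prod_{i\in B}u_i$. Each $u_i$ is positive and finite, by our convention on data sequences.

\emph{Step 1: a conservation law.} The function $(W_i-1)/\alpha$ is a polynomial in $\alpha$ with $H$-integrable coefficients. Define
\[
\Psi_i=\iint\frac{W_i(\alpha,\theta)-1}\alpha\,\nu_\eta(d\alpha)H(d\theta).
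\]
By \eqref{eq:sb} and the definition of $u_i$,
\[
\Psi_i-\Psi_{i-1}=\iint W_{i-1}(\alpha,\theta)\Big\{\frac{f(y_i\mid\theta)}{u_i}-1\Big\}\,\nu_\eta(d\alpha)H(d\theta)=0 .
\]
Thus $\Psi_n=\Psi_0=0$. Expanding the product that defines $W_n$ gives
\[
\int W_n(\alpha,\theta)\,H(d\theta)=(1-\alpha)^n+\sum_{\emptyset\neq B\subseteq[n]}\alpha^{|B|}(1-\alpha)^{n-|B|}\,\frac{m(B)}{u^B}.
\]
In the notation of Lemma~\ref{lem:round}, the identity $\Psi_n=0$ therefore reads
\begin{equation}\label{eq:conserve}
\sum_{\emptyset\neq B\subseteq[n]}x_B=T,\qquad\text{where }x_B=\tau_{|B|}\frac{m(B)}{u^B}\geq0 .
\end{equation}

\emph{Step 2: from blocks to partitions.} By \eqref{eq:conserve}, $\prod_B(1+x_B)\leq e^T$. Expand this product, and keep only the terms indexed by families of pairwise disjoint sets whose union has $s$ elements. Each such family is a partition $\pi$ of its union $S$. By Lemma~\ref{lem:round} and \eqref{eq:lo},
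\begin{align*}
e^T\geq\sum_{|S|=s}\sum_{\pi}\prod_{B\in\pi}x_B
&\geq\Big(\frac{1-\eta}{n+c-1}\Big)^s\sum_{|S|=s}\frac1{u^S}\sum_\pi\prod_{B\in\pi}c\,(|B|-1)!\,m(B)\\
&=(1-\eta)^sA_{n,s}\;\E_S\frac{M^{\tB}(y_S)}{u^S}.
\end{align*}

\emph{Step 3: taking logarithms.} Each index belongs to $S$ with probability $s/n$, so $\E_S\log u^S=(s/n)\log M^{\tS}(y_{1:n})$. For $\eta\leq1/2$ we have $-\log(1-\eta)\leq2\eta$ and $T\leq(1+2\eta)\Lambda_n$. Jensen's inequality now yields
\begin{equation}\label{eq:master}
\E_S\log M^{\tB}(y_S)-\frac sn\log M^{\tS}(y_{1:n})\leq(1+2\eta)\Lambda_n-\log A_{n,s}+2\eta s .
\end{equation}
By Lemma~\ref{lem:coef}, the right side is at most $\lambda_n+s^2/n+2\eta s$. Dividing by $s$ proves a). For $s=n$, the same lemma bounds the right side by $n+\log n+4\eta n$, which proves b). \qed

\subsection{Proof of Proposition~\ref{prp:species}}\label{app:species}

We may assume that $M'(y_S)>0$ for all $S$ of size $s$, since otherwise the right side is $-\infty$. Consider a partition of $S$ into $K$ blocks. At least $s!/(K!\prod_B|B|!)$ partitions have the same block sizes. By exchangeability, its prior probability is thus at most $K!\,s^K\prod_B(|B|-1)!/s!$.

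Let $M'_K(y_S)$ be the contribution to $M'(y_S)$ of the partitions with $K$ blocks. For $c=1$ and $\eta=0$, the numbers in \eqref{eq:conserve} satisfy $(|B|-1)!\,m(B)/u^B\leq n^{|B|}x_B$ and $\sum_Bx_B\leq n$. Hence
\[
\sum_{|S|=s}\frac{M'_K(y_S)}{u^S}\leq\frac{n^ss^K}{s!}\,K!\sum_{|S|=s}\;\sum_{\pi:\,|\pi|=K}\;\prod_{B\in\pi}x_B\leq\frac{n^ss^K}{s!}\Big(\sum_Bx_B\Big)^K\leq\frac{n^s}{s!}\,n^{2K}.
\]
Multiply by $(2n^2)^{-K}$, sum over $K\geq1$, and divide by $\binom ns$. Lemma~\ref{lem:coef} gives
\[
\E_S\Big[\frac{M'(y_S)}{u^S}\sum_{K\geq1}(2n^2)^{-K}\frac{M'_K(y_S)}{M'(y_S)}\Big]\leq\frac1{A_{n,s}}\leq e^{s^2/n}.
\]
The ratio $M'_K/M'$ is the posterior law of the number of blocks. Apply Jensen's inequality in $K$ and in $S$, and divide by $s$. \qed

\section{Proofs: $d$-dimensional Poisson setting}\label{appB}

\subsection{Proof of Lemma~\ref{lem:regret}}\label{app:regret}

Write $|\cdot|$ for the sum of the coordinates of a vector,\footnote{For the scalar $X$ in Step 3, $|X|$ is its absolute value.} and put $D=\KL(p_G,p_{G'})$. For $t\in[1/2,1]$, consider a Poisson vector with mean $t\theta$. Let $p_t$ and $q_t$ be its marginal laws under $G$ and $G'$, and let $a_t(y)$ and $b_t(y)$ be the corresponding posterior means of $\theta$. We must bound $\sum_yp_1\|a_1-b_1\|^2$. Fix $w\in(0,1/2]$. We first find a good exposure $t\in[1-w,1]$, and then return to $t=1$.

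\emph{Step 1: choice of the exposure.} Let $D(t)=\KL(p_t,q_t)$. We claim that
\begin{equation}\label{eq:aw}
D'(t)=\sum_yp_t(y)\sum_{\ell=1}^d\Big\{a_{t,\ell}\log\frac{a_{t,\ell}}{b_{t,\ell}}-a_{t,\ell}+b_{t,\ell}\Big\}(y).
\end{equation}
This is a vector form of an identity of \citet{Ata12}, and we include a proof.

The supports of $p_t$ and $q_t$ do not depend on $t$, and the first is contained in the second. There are finitely many subsets $J$ of $[d]$. We can therefore find $\zeta>0$ such that $G(\theta_\ell\geq\zeta\text{ for all }\ell\in J)\geq\zeta$ whenever $G(\theta_\ell>0\text{ for all }\ell\in J)>0$, and likewise for $G'$. Consequently $g_t=\log(p_t/q_t)$ is $O(1+|y|)$ on the support of $p_t$, uniformly in $t$. Also $p_t(y)\leq h^{|y|}/\prod_\ell y_\ell!$. These bounds justify termwise differentiation. Direct calculation gives
\[
\partial_tp_t(y)=\sum_\ell\{(a_{t,\ell}\,p_t)(y-e_\ell)-(a_{t,\ell}\,p_t)(y)\},\qquad\partial_tg_t(y)=|b_t(y)|-|a_t(y)| .
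\]
Whenever $a_{t,\ell}(y)>0$, Robbins' formula gives $g_t(y+e_\ell)-g_t(y)=\log\{a_{t,\ell}(y)/b_{t,\ell}(y)\}$. Summation by parts in $D'(t)=\sum_y(g_t\,\partial_tp_t+p_t\,\partial_tg_t)$ proves \eqref{eq:aw}.

For $a,b\in[0,h]$ we have $a\log(a/b)-a+b\geq(a-b)^2/(2h)$. Since $D(1)-D(1-w)\leq D$, there is a $t\in[1-w,1]$ with
\[
\sum_yp_t\|a_t-b_t\|^2\leq2hD/w .
\]
Fix this $t$.

\emph{Step 2: change of the marginal law.} Two Poisson vectors with means $\theta$ and $t\theta$ have Hellinger affinity $\exp\{-|\theta|(1-\sqrt t)^2/2\}$. By convexity, $\dH^2(p_1,p_t)\leq hd\,w^2$. Using $p_1\leq2p_t+2(\sqrt{p_1}-\sqrt{p_t})^2$ and $\|a_t-b_t\|^2\leq h^2d$, we get
\begin{equation}\label{eq:step2}
\sum_yp_1\|a_t-b_t\|^2\leq4hD/w+2h^3d^2w^2 .
\end{equation}

\emph{Step 3: change of the posterior.} Let $\theta\sim G'$, and let $Y$ be Poisson with mean $\theta$. Put $X=|\theta|-\min\{|Y|,hd\}$ and $v=8hd$. Given $\theta$, the total $|Y|$ is Poisson with mean $|\theta|\leq hd$. The truncation can only reduce its distance from $|\theta|$, and it ensures that $|X|\leq hd$. Bernstein's inequality thus gives $\PP(|X|\geq x)\leq2e^{-x^2/(4hd)}$ for all $x>0$. Hence $\E e^{X^2/v}\leq3$.

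Define $\Phi(y)=\log\E[e^{X^2/v}\mid Y=y]\geq0$. By the variational inequality for relative entropy,
\begin{equation}\label{eq:dv}
\sum_yp_1\Phi\leq D+\log\sum_yq_1e^\Phi\leq D+\log3 .
\end{equation}

Fix $y$. Let $\rho$ and $\rho_t$ be the posterior laws of $\theta$ under $G'$ at exposures $1$ and $t$, and put $\sigma=1-t$. Then $d\rho_t/d\rho$ is proportional to $e^{\sigma X}$. With $\varphi=e^{\sigma X/2}$ and norms in $L^2(\rho)$,
\[
\dH^2(\rho,\rho_t)=\Big\|1-\frac\varphi{\|\varphi\|}\Big\|^2\leq4\|1-\varphi\|^2\leq\sigma^2\int X^2e^{\sigma|X|}\,d\rho .
\]
By Markov's inequality, $X^2$ is stochastically dominated under $\rho$ by $v(\Phi+Z)$, where $Z$ is standard exponential. If $\sigma^2v(1+\Phi)\leq1$, then $\sigma\sqrt{v(\Phi+Z)}\leq\max\{1,\sqrt Z\}\leq1+Z/4$. In that case
\[
\dH^2(\rho,\rho_t)\leq\sigma^2v\,\E[(\Phi+Z)e^{1+Z/4}]=e\,\sigma^2v\Big(\frac43\Phi+\frac{16}9\Big)\leq5\sigma^2v(1+\Phi).
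\]
If $\sigma^2v(1+\Phi)>1$, the final bound still holds because $\dH^2\leq2$.

The cube lies in a ball of radius $h\sqrt d/2$, and $\|\rho-\rho_t\|_1\leq2\dH(\rho,\rho_t)$. Therefore $\|b_t(y)-b_1(y)\|^2\leq h^2d\,\dH^2(\rho,\rho_t)$. By \eqref{eq:dv} and $1+\log3\leq2.1$,
\begin{equation}\label{eq:step3}
\sum_yp_1\|b_t-b_1\|^2\leq40h^3d^2w^2(D+2.1).
\end{equation}
The same argument with $G$ in place of $G'$ gives $\sum_yp_1\|a_t-a_1\|^2\leq84h^3d^2w^2$.

\emph{Step 4: conclusion.} Combining this last bound with \eqref{eq:step2} and \eqref{eq:step3},
\[
\sum_yp_1\|a_1-b_1\|^2\leq12hD/w+510\,h^3d^2w^2(1+D).
\]
The choice $w=(hd)^{-2/3}/2$ proves the lemma. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Part a) follows from Lemma~\ref{lem:atoms}, applied to the $k+1$ atoms of $G^\ast$, because $H(\{a\})=k^{-k}/2$ and $H(\{b_j\})=1/(4k)$.

For b), write $G_i=G_i^{\tN}$ and $\Delta=k\log k$. We will prove that
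\begin{equation}\label{eq:decoy}
\E\,G_n(\{a',b'\})\geq\tfrac14-o(1)\qquad\text{as }k\to\infty,
\end{equation}
uniformly in $n\leq k^2/500$ and in the learning rates.

\emph{Step 1: reduction to two groups.} Say that observation $i$ has type $\mathrm A$ if $\theta_i=a$, and type $\mathrm B$ otherwise. For type $\mathrm B$, the last block of $Y_i$ is $Z_ie_{J_i}$, where $Z_i\sim\mathrm{Poisson}(1)$ and $J_i$ is uniform on $[k]$, independently.

The two middle blocks of $Y_i$ both vanish with probability $e^{-k}$, independently of $\theta_i$ and of the last block. We condition on the event that this happens for no $i\leq n$. This event has probability $1-o(1)$, and conditioning on it does not change the law of the types or of the pairs $(Z_i,J_i)$. An observation of type $\mathrm A$ now has positive likelihood only on the group $\{a,a'\}$. An observation of type $\mathrm B$ has positive likelihood only on the group $\{b',b_1,\ldots,b_k\}$.

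Put $x_i=G_i(\{a,a'\})$. Then $x_0=1/2$ and
\[
x_i=(1-\alpha_i)x_{i-1}+\alpha_i\mathbf 1\{i\text{ has type }\mathrm A\}.
\]
Consider the conditional distributions of $G_{i-1}$ on the two groups. At step $i$, the one on the observed group undergoes the update \eqref{eq:newton} with a learning rate $\beta_i\in(0,1)$, and the other does not change. Here $\beta_i=\alpha_i/x_i$ for type $\mathrm A$, and $\beta_i=\alpha_i/(1-x_i)$ for type $\mathrm B$.

Let $T_{\mathrm A}$ and $T_{\mathrm B}$ be the sums of the $\beta_i$, $i\leq n$, over the two types. These sums and $x_n$ depend only on the types, which are independent fair coins. Exchanging the two types shows that
\begin{equation}\label{eq:sym}
(x_n,T_{\mathrm A})\quad\text{and}\quad(1-x_n,T_{\mathrm B})\quad\text{have the same law.}
\end{equation}

\emph{Step 2: if $T_{\mathrm A}\leq\Delta/2$, the heavy atom is not found.} At an observation of type $\mathrm A$, we have $f(Y_i\mid a)=e\,f(Y_i\mid a')$. Let $r\leq1$ be the ratio of $f(Y_i\mid a')$ to the predictive probability within the group. The ratio of the masses of $a$ and $a'$ is multiplied by
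\[
\frac{1-\beta_i+e\beta_ir}{1-\beta_i+\beta_ir}\leq1+(e-1)\beta_i .
\]
Initially this ratio is at most $2e^{-\Delta}$. On $\{T_{\mathrm A}\leq\Delta/2\}$, it is at most $2e^{-\Delta+(e-1)\Delta/2}\leq1$ at time $n$, for large $k$. Hence $G_n(\{a'\})\geq x_n/2$ on this event.

\emph{Step 3: if $T_{\mathrm B}>\Delta/2$, the light atoms are lost.} Consider an observation of type $\mathrm B$. If $Z_i=0$, all atoms in the group have the same likelihood. If $Z_i\geq1$, then $b_{J_i}$ has $k^{Z_i}$ times the likelihood of $b'$, and the other $b_j$ have likelihood zero.

Let $g$ be the current conditional distribution on the group. When $Z_i=1$, the ratio of $f(Y_i\mid b')$ to the predictive probability within the group is $1/\{k\,g(b_{J_i})+g(b')\}$. The denominator has mean one over $J_i$. Let $\xi_i$ be the indicator that $Z_i=1$ and that this denominator is at most $2$. Given all the types and the past, Markov's inequality shows that $\xi_i=1$ with probability at least $1/(2e)$.

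Fix $j$. If $J_i=j$, the ratio of the masses of $b_j$ and $b'$ is multiplied by at most $k^{Z_i}$. If $J_i\neq j$, it is multiplied by at most $1/(1+\beta_i\xi_i/2)\leq e^{-\beta_i\xi_i/3}$. Let $N_j=\sum_iZ_i\mathbf 1\{J_i=j\}$ and $\Xi=\sum_i\beta_i\xi_i$, with both sums over the observations of type $\mathrm B$. The initial ratio is $1/k$, and $\beta_i\xi_i\leq Z_i$. Therefore
\begin{equation}\label{eq:ratio}
\frac{G_n(\{b_j\})}{G_n(\{b'\})}\leq\frac1k\exp\Big\{\Big(\log k+\frac13\Big)N_j-\frac\Xi3\Big\}\leq\frac1k\exp\Big\{2N_j\log k-\frac\Xi3\Big\}.
\end{equation}

Given the types and the past, the expectation of $e^{-\beta_i\xi_i}$ is at most $1-(1-e^{-1})\beta_i/(2e)\leq e^{-\beta_i/10}$. On $\{T_{\mathrm B}>\Delta/2\}$, it follows that
\[
\PP(\Xi\leq\Delta/40\mid\text{types})\leq e^{\Delta/40-T_{\mathrm B}/10}\leq e^{-\Delta/40}.
\]
Moreover $\E\,2^{N_j}=\{1+(e-1)/(2k)\}^n\leq e^{k/500}$, so
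\[
\PP\Big(\max_jN_j>k/240\Big)\leq k\,e^{k/500}\,2^{-k/240}=o(1).
\]
When $\Xi>\Delta/40$ and $\max_jN_j\leq k/240$, the right side of \eqref{eq:ratio} is at most $1/k$ for every $j$. Hence $G_n(\{b'\})\geq(1-x_n)/2$ on $\{T_{\mathrm B}>\Delta/2\}$, outside an event of probability $o(1)$.

\emph{Step 4: conclusion.} By Steps 2 and 3 and the symmetry \eqref{eq:sym},
\begin{align*}
\E\,G_n(\{a',b'\})&\geq\tfrac12\E\big[x_n\mathbf 1\{T_{\mathrm A}\leq\Delta/2\}\big]+\tfrac12\E\big[(1-x_n)\mathbf 1\{T_{\mathrm B}>\Delta/2\}\big]-o(1)\\
&=\tfrac12\E x_n-o(1)=\tfrac14-o(1).
\end{align*}
Removing the conditioning of Step 1 proves \eqref{eq:decoy}. A nonrandom reordering leaves the data i.i.d. By linearity, every average $\bar G$ allowed in b) therefore satisfies $\E\,\bar G(\{a',b'\})\geq1/5$ for large $k$.

Let $F$ be the set of $y$ whose first coordinate is positive, or whose last block has at least two positive entries. Then $F$ has probability zero under $p_{G^\ast}$. It has probability $1-e^{-1}$ under $a'$, and its probability under $b'$ tends to $1-2e^{-1}>1/4$. Thus, for large $k$,
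\[
\dH^2(p_{\bar G},p_{G^\ast})\geq\sum_{y\in F}p_{\bar G}(y)\geq\tfrac14\,\bar G(\{a',b'\}).
\]
Taking expectations gives the bound $1/20$. \qed

\end{document}
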